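\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bal}{\bar\alpha}
\newcommand{\bth}{\bar\theta}
\newcommand{\bx}{\bar x_U}
\newcommand{\by}{\bar y_U}
\newcommand{\DI}{\Delta_{\mathrm{I}}}
\newcommand{\DII}{\Delta_{\mathrm{II}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prooflink}[1]{\begin{center}\hyperlink{#1}{\texttt{[Link to Proof]}}\end{center}}

\title{Characterizing the Decay Shapes with Unique Anchor Reconstruction in Stablecoin Primary Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klages-Mundt and Schuldenzucker price stablecoin redemptions along a curve selected by a virtual anchor point. They prove that every non-trivial state determines its anchor when the price decays linearly. We keep their rule for the curve's parameters, allow any continuous and strictly monotone decay shape, and give a necessary and sufficient condition for the anchor to be determined. Every sigmoidal shape meets the condition for all parameter values. For some parameter values, shapes arbitrarily close to the linear one fail it. We then show that relaxing the rule in one regime gives uniqueness for every shape and prevents errors in the reserve from growing. Smoothness has a cost under the original rule: if the region of redemption at par is capped, every well-defined mechanism with a $C^1$ shape amplifies some errors, and none can be evaluated exactly by a finite algorithm using arithmetic and square roots. Finally, we give an interpolated design that attains any finite order of smoothness and extracts no roots. It gives up redemption at par in an arbitrarily thin band above the reserve floor.
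\end{abstract}

\section{Introduction}

A stablecoin whose reserve has fallen below its supply cannot redeem every coin at \$1. Its primary market must decide how long to hold that price and how to lower it afterwards. Klages-Mundt and Schuldenzucker \cite{KS} automate this decision with a primary market automated market maker (P-AMM), developed for the Gyroscope stablecoin. Their price stays at \$1 up to some level of redemptions, falls along a straight line, and settles at the reserve ratio.

\paragraph{Anchor Reconstruction}
The curve in force is selected by an \emph{anchor point}, a fictitious state at which redemptions are taken to have begun. The mechanism recomputes the anchor from the current state at every trade. This works only if the reserve curves of different anchors do not cross. The main theorem of \cite{KS}, their Theorem~1, establishes this for linear decay: at a fixed redemption level, the reserve is strictly increasing in the anchor reserve as long as the reserve ratio lies strictly between its floor and~$1$. The proof differentiates explicit formulas region by region.

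\paragraph{Smooth Curves}
Linear decay leaves two corners in the price. The conclusion of \cite{KS} proposes sigmoidal curves as future work and anticipates difficulties with computation and with the growth of rounding errors. There is also a prior question, namely whether such curves define a mechanism at all. A smooth shape has to be stretched as its final price level moves. The price curves of different anchors then cross, and their reserve curves might cross too.

\subsection{This Paper}

We extend the reconstruction theorem from the linear shape to exactly the class of shapes for which it is true. Throughout, a shape is continuous and strictly monotone, and is rescaled to fit between the two flat parts of the curve. Our contributions are as follows.
\begin{itemize}
\item We carry the parameter rule of \cite{KS} over to arbitrary shapes and solve it explicitly (Sections \ref{sec:design} and~\ref{sec:params}).

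\item We show that reconstruction is unique if and only if one explicit inequality holds (Theorem~\ref{thm:main}). All sigmoidal shapes satisfy it for all parameters. When it fails, no path independent mechanism on the same state space follows the prescribed curves.

\item We show that dropping the lower bound on the slope in one regime makes reconstruction unique for \emph{every} shape, with the same region of redemption at par and the same floor (Theorem~\ref{thm:fixed}).

\item We compute the worst factor by which a redemption enlarges an error in the reserve (Theorem~\ref{thm:amp}). It is $1$ for the design of \cite{KS} and for the relaxed rule. Under the original rule with a capped par region, it exceeds $1$ for every $C^1$ shape that satisfies the inequality.

\item Under the original rule with a capped par region, we determine the degree of the equations that an exact implementation of a $C^k$ curve must solve (Theorem~\ref{thm:degree}). Square roots do not suffice once $k\ge1$. An interpolated version of the relaxed rule gives $C^k$ curves using arithmetic alone (Theorem~\ref{thm:interp}); the piecewise-linear design of \cite{KS} uses up to two square roots.
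\end{itemize}
As in \cite{KS}, the dollar value of the reserve is exogenous and known to the protocol.

\subsection{Primary Markets: Related Work}

The model, the anchor point, the parameter rule and its division into cases are due to \cite{KS}, who also treat a step-shaped curve. We know of no earlier reconstruction theorem for other shapes. Molinet and Filos-Ratsikas \cite{MF} study a different aspect of primary markets, the depletion of volatile reserves at constant mint and redeem prices. Path deficiency comes from the work of Angeris and Chitra \cite{AC} on secondary markets. In that setting, Tranquilli and Gupta \cite{TG} bound rounding errors, and Milionis, Moallemi and Roughgarden \cite{MMR} approximate exchange curves by combinations of finitely many basis curves. Our interpolated design uses a similar device.

Galois theory is an established way of ruling out exact algorithms; see Bajaj \cite{Baj} and Bannister et al.\ \cite{BDEG}, whose root computation trees we adapt. Our lower bound relies on the classical uniform position lemma \cite{Har,Kad}.

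\section{Decay Shapes: Case Studies}\label{sec:cases}

Let $F(t)$ be the fraction of the price decline completed after a fraction $t$ of the decay interval. The phenomena in this paper already appear in the family
\begin{equation}\label{eq:family}
F_\eps(t)=t+\eps\,t(1-t)(1-2t),\qquad 0\le t\le1,\quad -1\le\eps\le1 .
\end{equation}

\paragraph{Linear} The shape $F_0$ is that of \cite{KS}. Reconstruction is unique and errors in the reserve never grow.

\paragraph{Smoothstep} The shape $F_{-1}(t)=3t^2-2t^3$ removes both corners. Reconstruction is still unique, but under the original rule there are parameter values at which errors can grow by an unbounded factor.

\paragraph{Almost Linear} For $\eps>0$ the price falls slightly more slowly in the middle of the interval than at its ends. There are parameter values, including a set used for illustration in \cite{KS}, at which reconstruction under the original rule fails for every $\eps\in(0,1]$.

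\section{Desiderata for Smooth P-AMM Design}

We retain the following goals from \cite{KS}.
\begin{enumerate}
\item Redemptions normally start at \$1, and they take neither the price nor the reserve ratio below a floor.
\item The price is continuous, with a slope that is moderate where possible.
\item Splitting a redemption within a block brings no gain.
\item A redemption is cheap to compute.
\end{enumerate}
We add two more.
\begin{enumerate}[resume]
\item The price is a $C^k$ function of the redemption level, for a chosen $k\ge1$.
\item A redemption does not enlarge an error in the reserve.
\end{enumerate}
We do not address the long-run goals of \cite{KS} concerning depletion and recovery of the peg.

\section{Redemption Curve Design}\label{sec:design}

\subsection{State, Anchor Point}

A state $(x,b,y)$ consists of a redemption level, a reserve value and a supply. Within a block, $y_a:=x+y>0$ is constant, and we treat it as fixed. The \emph{static parameters} are a slope $\bal>0$, a cap $\bx\in[0,y_a]$ on the par region, and a floor $\bth\in[0,1)$. Put
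\[
\theta=1-\bth,\qquad \by=y_a-\bx .
\]
The par region is \emph{capped} if $\by>0$. A cap above $y_a$ would act like the cap $y_a$.

An anchor is a number $b_a\ge0$, and its deficit is $\Delta_a=y_a-b_a$. A design assigns to each anchor a price curve $p(x;b_a)$ on $[0,y_a]$, and hence a reserve curve
\[
b(x;b_a)=b_a-\int_0^x p(s;b_a)\,ds .
\]
We set $p\equiv1$ if $\Delta_a\le0$, and $p\equiv b_a/y_a$ if $\Delta_a\ge\theta y_a$. These anchors are called \emph{trivial}. A state is \emph{non-trivial} if $y>0$ and $\bth<b/y<1$.

A mechanism sees only the state. Write $\Phi_{x,x'}(b)$ for the reserve it leaves after redeeming from level $x$ to level $x'>x$, starting with reserve $b$. A design is \emph{realizable} if there are such maps with
\begin{equation}\label{eq:real}
\Phi_{0,x}(b_a)=b(x;b_a),\qquad \Phi_{x',x''}\circ\Phi_{x,x'}=\Phi_{x,x''}.
\end{equation}
The second identity is path independence.

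\subsection{Redemption Curves of General Shape}

A \emph{shape} is a continuous function $F:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is strictly increasing on $[0,1]$. It is \emph{sigmoidal} if it is convex on $[0,c]$ and concave on $[c,1]$ for some $c\in[0,1]$. Smoothness of a shape always refers to all of $\mathbb R$. Define
\begin{gather*}
m=\int_0^1(1-F(s))\,ds,\qquad \kappa=\max\{1,2m\},\\
K(t)=m+\int_0^tF(s)\,ds,\qquad J(t)=2K(t)-tF(t).
\end{gather*}
For $t\le0$ we have $K(t)=m$ and $J(t)=2m$. For $t\ge1$ we have $K(t)=J(t)=t$.

For a non-trivial anchor, the price is
\begin{equation}\label{eq:p}
p(x;b_a)=1-hF\Big(\frac{x-x_U}{w}\Big).
\end{equation}
The decay starts at $x_U\ge0$, has width $w>0$ and depth $h>0$, and ends at $x_L=x_U+w$. Its average slope is $\alpha=h/w$. These \emph{dynamic parameters} must satisfy
\begin{equation}\label{eq:balance}
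\Delta_a=h\,(y_a-x_U-mw),\qquad x_L\le y_a,\qquad h\le\theta .
\end{equation}
The equation says that $b(y_a;b_a)=0$, that is, that the final price $1-h$ is the final reserve ratio. It gives $b(x;b_a)=\int_x^{y_a}p$, so the reserve ratio stays in $[\bth,1)$. The deficit at level $x$ is
\begin{equation}\label{eq:D}
D(x):=y_a-x-b(x;b_a)=\int_x^{y_a}(1-p)=h\big(y_a-x_U-wK(t)\big),\qquad t=\frac{x-x_U}{w}.
\end{equation}

\section{Calculation of Dynamic Parameters}\label{sec:params}

Call a pair $(\alpha,x_U)\in[\bal,\infty)\times[0,\bx]$ \emph{admissible} if some $w>0$ satisfies \eqref{eq:balance} with $h=\alpha w$. The \emph{standard rule} takes the least $\alpha$ that occurs in an admissible pair, and then the greatest $x_U$ admissible with it. If two widths qualify, which requires $m>1/2$, it takes the smaller one, as this leaves the higher reserve ratio. For the linear shape this is exactly the rule of \cite{KS}.

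Define
\[
W(\alpha,u)=\min\Big\{\frac\theta\alpha,\frac{y_a-u}{\kappa}\Big\},\qquad
M(\alpha,u)=\alpha W(\alpha,u)\big(y_a-u-mW(\alpha,u)\big),
\]
and put $\bar w=W(\bal,\bx)$, $\DI=M(\bal,\bx)$ and $\DII=M(\bal,0)$.

\begin{proposition}\label{prop:params}
For every shape, the standard rule is well defined on $0<\Delta_a<\theta y_a$, and its parameters are continuous in $\Delta_a$.
\begin{description}
\item[Case I] ($\Delta_a\le\DI$). Here $\alpha=\bal$ and $x_U=\bx$. The width is the solution in $(0,\bar w]$ of $\Delta_a=\bal w(\by-mw)$, and it is strictly increasing in $\Delta_a$.
\item[Case II] ($\DI\le\Delta_a\le\DII$). Here $\alpha=\bal$, and $x_U$ is strictly decreasing in $\Delta_a$.
\item[Case III] ($\DII\le\Delta_a$). Here $x_U=0$, and $\alpha$ is strictly increasing in $\Delta_a$.
\end{description}
In cases II and III, $M(\alpha,x_U)=\Delta_a$ and $w=W(\alpha,x_U)$. Case I is empty if and only if $\by=0$.
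\end{proposition}
\prooflink{pf:params}

Distinguishing which term attains the minimum in $W$ gives explicit formulas. We label the subcases as in \cite{KS}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
\textbf{Case}&\textbf{Condition}&\textbf{Parameters}\\\hline
II h&$\bal\Delta_a\le(\kappa-m)\theta^2$&$w=\sqrt{\Delta_a/(\bal(\kappa-m))}$, \ $h=\bal w$, \ $x_U=y_a-\kappa w$\\
II l&otherwise&$w=\theta/\bal$, \ $h=\theta$, \ $x_U=y_a-\Delta_a/\theta-mw$\\
III H&$\kappa\Delta_a\le(\kappa-m)\theta y_a$&$w=y_a/\kappa$, \ $h=\Delta_a/(y_a-mw)$\\
III L&otherwise&$w=(y_a-\Delta_a/\theta)/m$, \ $h=\theta$
\end{tabular}
\end{center}

\section{Uniqueness of Reconstruction}\label{sec:unique}

Our main result compares the function $J$ with the number
\[
\Lambda=\max\Big\{1,\;2m,\;\frac{\bal\,\by}{\theta}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix a shape and static parameters, and use the standard rule. The following are equivalent.
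\begin{enumerate}[label=\textup{(R\arabic*)}]
\item For all $x\in[0,y_a)$ and $b_a<b_a'$ we have $b(x;b_a)\le b(x;b_a')$, with equality only if both sides equal $\bth(y_a-x)$.
\item Every non-trivial state lies on the reserve curve of exactly one anchor.
\item The design is realizable.
\item Either $\by=0$, or $\max_{0\le t\le1}J(t)\le\Lambda$.
\end{enumerate}
\end{theorem}

For the linear shape, $J\equiv1$ on $[0,1]$. So (R4) always holds, and (R1) gives Theorem~1 of \cite{KS}.

The proof treats the reserve as the integral of the prices still to be paid. It is then enough to order the prices, and in cases II and III this can be done for every shape.

\begin{lemma}\label{lem:order}
Let $b_a<b_a'$ be non-trivial anchors, each in case II or III. Then $p(\cdot\,;b_a)\le p(\cdot\,;b_a')$. If the two curves agree on $[x,y_a]$ for some $x<y_a$, then both equal $\bth$ there.
\end{lemma}
\prooflink{pf:order}

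Any obstruction therefore lies in case I. There the prices need not be ordered, and $J$ measures the net effect of stretching the curve.
\begin{center}\hyperlink{pf:main}{\texttt{[Link to Proof of Theorem~\ref*{thm:main}]}}\end{center}

\begin{corollary}\label{cor:shapes}
Under the standard rule, the following hold.
\begin{enumerate}
\item A shape satisfies \textup{(R1)--(R4)} for all static parameters if and only if $J$ attains its maximum over $[0,1]$ at an endpoint. Every sigmoidal shape has this property.
\item Let $\by>0$. All shapes satisfy \textup{(R1)--(R4)} if and only if $\bal\,\by\ge2\theta$.
\item If $0<\bal\,\by\le\theta$, the shape $F_\eps$ in \eqref{eq:family} violates \textup{(R1)--(R4)} for every $\eps\in(0,1]$.
\end{enumerate}
\end{corollary}
\prooflink{pf:shapes}

Part 3 applies to $y_a=1$, $\bth=0.3$, $\bal=0.8$, $\bx=0.3$, values for which \cite{KS} plot their regions. At these values the linear shape lies on the boundary of the set of usable shapes.

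The obstruction disappears if the curve is not stretched in case I. The \emph{fixed-width rule} agrees with the standard rule elsewhere, and in case I it sets
\[
x_U=\bx,\qquad w=\bar w,\qquad h=\frac{\Delta_a}{\by-m\bar w}.
\]
It thus allows the slope to fall below $\bal$ when the deficit is small.

\begin{theorem}\label{thm:fixed}
For every shape and all static parameters, the fixed-width rule satisfies \eqref{eq:balance} and \textup{(R1)--(R3)}, and $p(x;b_a)$ is non-decreasing in $b_a$. Compared with the standard rule at the same non-trivial anchor, it has the same $x_U$, a slope that is no larger, and a depth that is at most twice as large.
\end{theorem}
\prooflink{pf:fixed}

\section{Path Properties}\label{sec:paths}

\subsection{Error Amplification}

For a realizable design, let the \emph{amplification factor} $A\in[1,\infty]$ be the least constant such that all maps $\Phi_{x,x'}$ are $A$-Lipschitz. Under (R1), $A=1$ also means that a larger reserve never leads to a smaller payout.

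\begin{theorem}\label{thm:amp}
The fixed-width rule has $A=1$ for every shape. For the standard rule, assume $\by>0$ and \textup{(R4)}. Then
\[
A=1+\sup\Big\{\frac{J(s)-J(t)}{\Lambda-J(s)}\;:\;0\le s<t\le1,\ J(t)<J(s)\Big\},
\]
where an empty supremum is $0$ and a zero denominator gives $\infty$. Moreover, $A=1$ if and only if $F(t)/t$ is non-increasing on $(0,1]$. In particular, $A=1$ for the linear shape, and $A>1$ if $F$ is $C^1$.
\end{theorem}
\prooflink{pf:amp}

For the smoothstep, $J(t)=1-t^3(1-t)$, so $A=1+27/(256(\Lambda-1))$. This is infinite when $0<\bal\,\by\le\theta$.

\subsection{Paths with Minting and Fees}

Path deficiency relative to netting follows from (R1) by the comparison argument of \cite{KS}, which we record as part~1 below. Part~2 is a consequence of Theorem~\ref{thm:amp} across blocks.

\begin{corollary}\label{cor:paths}
\leavevmode
\begin{enumerate}
\item Assume \textup{(R1)}, and start on the curve of $b_a$. Perform finitely many redemptions and mints in one block, keeping $x\in[0,y_a)$. Redemptions may leave non-negative fees in the reserve. Mints lower $x$ by the amount minted and cost at least \$1 per coin. Then the final state satisfies $b\ge b(x;b_a)$.
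\item Assume $A=1$ in every block. Fix any sequence of trade sizes, mint prices and values of $x$ at the starts of blocks. If each payout is computed with error at most $\eps$ and the reserve stays non-negative, then after $N$ redemptions the reserve is within $N\eps$ of its exact value.
\end{enumerate}
\end{corollary}
\prooflink{pf:paths}

\section{Efficient Implementation}\label{sec:impl}

A \emph{degree-$d$ algorithm} is a finite computation tree on real numbers. It may use real constants, the four arithmetic operations and sign tests. It may also list the real roots of a non-zero polynomial of degree at most $d$ whose coefficients it has computed. Degree $1$ amounts to arithmetic, and degree $2$ adds square roots. The algorithm \emph{evaluates} a realizable design if it maps $(x,b,x')$ to $\Phi_{x,x'}(b)$ exactly.

\begin{theorem}\label{thm:degree}
Fix static parameters with $\by>0$ and an integer $k\ge0$. Let $d_k$ be the least $d$ such that, for some $C^k$ shape satisfying \textup{(R4)}, a degree-$d$ algorithm evaluates the standard rule. Then
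\[
d_k=k+2\quad(k\ne2),\qquad d_2=3 .
\]
In particular, arithmetic and square roots do not suffice for any $C^1$ shape.
\end{theorem}
\prooflink{pf:degree}

The exception at $k=2$ arises because quartics reduce to cubics. The theorem concerns exact evaluation and does not rule out iterative approximation.

Theorems \ref{thm:amp} and~\ref{thm:degree} confirm, for the standard rule with a capped par region, both difficulties anticipated in \cite{KS}. A different rule avoids both. Let $\by>0$ and choose knots
\[
0=\delta_0<\delta_1=\DI<\delta_2<\dots<\delta_N=\theta y_a .
\]
Let $p_j$ be the fixed-width curve with deficit $\delta_j$, so that $p_0\equiv1$ and $p_N\equiv\bth$. For $\Delta_a=(1-\tau)\delta_j+\tau\delta_{j+1}$ with $\tau\in[0,1]$, the \emph{interpolated rule} uses the price $(1-\tau)p_j+\tau p_{j+1}$. Trivial anchors are treated as before.

\begin{theorem}\label{thm:interp}
Let $\by>0$, and let $F$ be a $C^k$ shape with finitely many polynomial pieces. The interpolated rule has the following properties.
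\begin{enumerate}
\item For non-trivial anchors, the price is $C^k$ and non-increasing in $x$, and both the price and the reserve ratio stay in $[\bth,1]$.
\item Conditions \textup{(R1)--(R3)} hold, and $A=1$.
\item It equals the fixed-width rule in case I. From any state, its payouts differ from those of that rule by at most $\max_{j\ge1}(\delta_{j+1}-\delta_j)$.
\item Given the stored parameters of $p_0,\dots,p_N$, a redemption takes $O(\log N)$ arithmetic operations and comparisons, and no roots. The implied constant depends only on $F$.
\end{enumerate}
\end{theorem}
\prooflink{pf:interp}

Such shapes exist for every $k$; see \eqref{eq:spline}. An interpolated curve is no steeper than the steeper of its two neighbours, and it is at par wherever both are. There are two costs. Outside case I, a mixture of two sigmoidal curves need not be sigmoidal. Also, for $\delta_{N-1}<\Delta_a<\theta y_a$ the price starts below \$1. This band can be made as thin as desired by moving the knot $\delta_{N-1}$.

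\section{Concluding Remarks}

Theorem~\ref{thm:main} settles which decay shapes are compatible with anchor reconstruction under the parameter rule of \cite{KS}. Sigmoidal shapes always are. The failure of reconstruction, the growth of errors and our lower bound on exact evaluation all originate in case I, where a small deficit must be absorbed at the prescribed slope $\bal$.

We leave open whether, for every $k$, some $C^k$ sigmoidal shape allows the fixed-width rule to be evaluated with square roots and without interpolation. We have also not studied which shape best deters speculative attacks, which would require a model of trader behaviour.

\begin{thebibliography}{10}
\bibitem{AC} G.~Angeris and T.~Chitra. Improved price oracles: constant function market makers. In \emph{ACM Conference on Advances in Financial Technologies}, 2020.
\bibitem{Baj} C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.} 3:177--191, 1988.
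\bibitem{BDEG} M.~J. Bannister, W.~E. Devanny, D.~Eppstein and M.~T. Goodrich. The Galois complexity of graph drawing. arXiv:1408.1422, 2014.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Har} J.~Harris. The genus of space curves. \emph{Math. Ann.} 249:191--204, 1980.
\bibitem{Kad} B.~Kadets. Sectional monodromy groups of projective curves. \emph{J. London Math. Soc.} 103, 2021. arXiv:1809.07293.
\bibitem{KS} A.~Klages-Mundt and S.~Schuldenzucker. Designing autonomous markets for stablecoin monetary policy. arXiv:2212.12398, 2022.
\bibitem{MMR} J.~Milionis, C.~C. Moallemi and T.~Roughgarden. Complexity-approximation trade-offs in exchange mechanisms: AMMs vs.\ LOBs. arXiv:2302.11652, 2023.
\bibitem{MF} K.~Molinet and A.~Filos-Ratsikas. A theoretical approach to stablecoin design via price windows. arXiv:2602.15981, 2026.
\bibitem{TG} J.~Tranquilli and N.~Gupta. Formal state-machine models for Uniswap v3 concentrated-liquidity AMMs. arXiv:2512.06203, 2025.
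\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Technical Lemmas}

\paragraph{Proposition~\ref{prop:params}}\hypertarget{pf:params}{}
\begin{proof}
Write $u=x_U$. The quadratic $w\mapsto\alpha w(y_a-u-mw)$ increases strictly from $w=0$ to its maximum at $w=(y_a-u)/(2m)$. If it takes the value $\Delta_a$, the smaller solution lies in this range. The other two constraints in \eqref{eq:balance} are $w\le y_a-u$ and $w\le\theta/\alpha$, and the least of these three upper bounds is $W(\alpha,u)$. Hence $(\alpha,u)$ is admissible if and only if $\Delta_a\le M(\alpha,u)$. The chosen width is then the unique solution in $(0,W]$, and it equals $W$ exactly when $\Delta_a=M(\alpha,u)$.

In terms of $h=\alpha w$,
\[
M(\alpha,u)=\max\big\{h(y_a-u-mh/\alpha):0\le h\le\min\{\theta,\alpha(y_a-u)/\kappa\}\big\}.
\]
Raising $\alpha$ or lowering $u$ preserves feasibility and strictly raises the objective at each $h>0$. So for $u<y_a$, the continuous function $M$ is positive, strictly increasing in $\alpha$ and strictly decreasing in $u$. Also $M(\alpha,y_a)=0$, and $M(\alpha,0)\to\theta y_a$ as $\alpha\to\infty$.

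If $\Delta_a\le\DI$, the pair $(\bal,\bx)$ is admissible. If $\DI\le\Delta_a\le\DII$, the slope $\bal$ is possible, and the greatest admissible $u$ solves $M(\bal,u)=\Delta_a$. If $\Delta_a\ge\DII$, the least slope solves $M(\alpha,0)=\Delta_a$, and only $u=0$ is admissible with it. In each case we invert a continuous, strictly monotone function, and the answers agree on the boundaries between cases.
\end{proof}

\paragraph{Lemma~\ref{lem:order}}\hypertarget{pf:order}{}
\begin{proof}
Primes denote the quantities belonging to $b_a'$. By Proposition~\ref{prop:params}, $\alpha'\le\alpha$ and $x_U\le x_U'<y_a$, and the two pairs differ. Since $w=W(\alpha,x_U)$,
\[
h=\min\Big\{\theta,\frac{\alpha(y_a-x_U)}\kappa\Big\},\qquad
x_L=\min\Big\{x_U+\frac\theta\alpha,\ \frac{y_a}\kappa+\Big(1-\frac1\kappa\Big)x_U\Big\},
\]
and likewise with primes. Thus $h'\le h$ and $x_L\le x_L'$.

Let $t,t'$ be the arguments of $F$ at a level $s$. If $s\le x_U'$, then $F(t')=0$. If $s\ge x_L$, then $F(t)=1$. Otherwise
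\[
t'=\frac{s-x_U'}{(s-x_U')+(x_L'-s)}\le\frac{s-x_U}{(s-x_U)+(x_L-s)}=t .
\]
In all cases $h'F(t')\le hF(t)$, which orders the prices.

Suppose the curves agree on $[x,y_a]$. Evaluating at $y_a$ gives $h=h'$. As $\alpha'(y_a-x_U')<\alpha(y_a-x_U)$, this forces $h=h'=\theta$. Then $x_L=x_U+\theta/\alpha<x_U'+\theta/\alpha'=x_L'$. On $[x_L,x_L')$ the first price equals $\bth$ and the second is larger. Hence $x\ge x_L'$, and both prices equal $\bth$ on $[x,y_a]$.
\end{proof}

The next lemma applies to all three of our rules.

\begin{lemma}\label{lem:general}
Consider a design that treats trivial anchors as in Section~\ref{sec:design}. For non-trivial anchors, suppose that $p$ is continuous in $x$, that $\bth\le p\le1$ and $p(y_a;b_a)<1$, that $b(y_a;b_a)=0$, and that $b(x;b_a)$ is continuous in $b_a$. Then the following hold.
\begin{enumerate}
\item For $x<y_a$, the map $b_a\mapsto b(x;b_a)$ is continuous from $[0,\infty)$ onto $[0,\infty)$.
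\item \textup{(R1)} implies \textup{(R2)}, and \textup{(R2)} implies \textup{(R3)}.
\item Under \textup{(R1)}, each $\Phi_{x,x'}$ is non-decreasing. For finite $a\ge1$, we have $A\le a$ if and only if
\begin{equation}\label{eq:lip}
b_a\mapsto a\,b(x;b_a)-b(x';b_a)\quad\text{is non-decreasing for all }x<x'.
\end{equation}
Condition \eqref{eq:lip} holds on every interval of anchors on which prices are non-decreasing in $b_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y=y_a-x$.

1. For non-trivial anchors, integrate $1-p\ge0$ and $p-\bth\ge0$ over $[x,y_a]$ and over $[0,y_a]$. This gives
\[
0<D(x)\le\Delta_a,\qquad 0\le\theta y-D(x)\le\theta y_a-\Delta_a .
\]
So $b(x;b_a)$ joins continuously onto the values $b_a-x$ and $b_ay/y_a$ of the trivial anchors. Surjectivity follows from the intermediate value theorem.

2. Part 1 and (R1) give (R2). Now assume (R2). We claim that all anchors whose curves pass through a state $(x,b,y)$ have the same prices on $[x,y_a]$. For non-trivial states this is (R2). If $b\ge y$ or $b<\bth y$, the anchor is trivial and the price is $\min\{1,b/y\}$. If $b=\bth y$, the price on $[x,y_a]$ is at least $\bth$ and has average $\bth$, so it is constant. Hence $\Phi_{x,x'}(b(x;b_a)):=b(x';b_a)$ is well defined, and it satisfies \eqref{eq:real}.

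3. Any maps satisfying \eqref{eq:real} are given by the formula in part 2. With (R1), which extends to $x'=y_a$ as a weak inequality by continuity, this formula gives the first two claims. For the last, write the function in \eqref{eq:lip} as $(a-1)\,b(x;b_a)+\int_x^{x'}p(s;b_a)\,ds$.
\end{proof}

\subsection{Main Results}

\paragraph{Theorem~\ref{thm:main}}\hypertarget{pf:main}{}
\begin{proof}
Lemma~\ref{lem:general} gives (R1)$\Rightarrow$(R2)$\Rightarrow$(R3). For the other implications, parameterize case I, when it is non-empty, by $w\in(0,\bar w]$. Note that $\Lambda=\by/\bar w$, and that $b_a$ is strictly decreasing in $w$. For fixed $x$, equation \eqref{eq:D} reads
\[
D(x)=\bal\big(w\by-w^2K(t)\big),\qquad t=(x-\bx)/w .
\]
Since $K'=F$ and $\partial t/\partial w=-t/w$,
\begin{equation}\label{eq:deriv}
\frac{\partial D(x)}{\partial w}=\bal\big(\by-wJ(t)\big).
\end{equation}
For $t\ge1$, the right side equals $\bal(y_a-x)$.

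\textbf{(R4)$\Rightarrow$(R1).} Fix $x<y_a$. If $\by>0$, $w<\bar w$ and $t\le1$, then $wJ(t)\le w\Lambda<\by$. So \eqref{eq:deriv} is positive for all $w<\bar w$, and $b(x;b_a)$ is strictly increasing in $b_a$ throughout case I. The same is clear on the two ranges of trivial anchors. On cases II and III, apply Lemma~\ref{lem:order} to $b(x;b_a)=\int_x^{y_a}p$. It shows that the function is non-decreasing there and can repeat only the value $\bth(y_a-x)$.

By continuity, $b(x;\cdot)$ is non-decreasing on $[0,\infty)$. If it takes the same value at two anchors, it is constant between them. Some subinterval then lies in cases II and III, so the value is $\bth(y_a-x)$.

\textbf{(R3)$\Rightarrow$(R4).} Suppose $\by>0$ and $J(t_0)>\Lambda$ for some $t_0\in[0,1]$. Since $J(0)=2m$ and $J(1)=1$, we have $0<t_0<1$. Choose $w_0<\bar w$ with $w_0J(t_0)>\by$, and put $x=\bx+w_0t_0\in(0,y_a)$. At this $x$, the derivative \eqref{eq:deriv} is negative at $w_0$ and positive for $w<x-\bx$. The continuous function $w\mapsto D(x)$ is therefore not injective on $(0,\bar w)$.

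Let $w_1\ne w_2$ in $(0,\bar w)$ give the same reserve at $x$. Choose $x'<y_a$ larger than $x$, $\bx+w_1$ and $\bx+w_2$. At $x'$ the two reserves are $(1-\bal w_i)(y_a-x')$ for $i=1,2$, and these differ. But \eqref{eq:real} would force $b(x';b_a)=\Phi_{x,x'}(b(x;b_a))$ for both anchors. So (R3) fails.
\end{proof}

\paragraph{Corollary~\ref{cor:shapes}}\hypertarget{pf:shapes}{}
\begin{proof}
1. We always have $\Lambda\ge\kappa=\max\{J(0),J(1)\}$, with equality for small $\bal$. This gives the first claim. A sigmoidal shape is absolutely continuous, and $J'=F-tF'$ almost everywhere. On $(0,c)$, convexity and $F(0)=0$ give $J'\le0$. For points of differentiability $c<s<t<1$, concavity gives
\[
F(t)-tF'(t)\ge F(s)-sF'(t)\ge F(s)-sF'(s).
\]
So $J$ is non-increasing on $[0,c]$ and convex on $[c,1]$. Its maximum is attained at $0$ or $1$.

2. On $[0,1]$ we have $J\le2K\le2$, which proves sufficiency. If $\bal\,\by<2\theta$, choose $\eps>0$ with $2-2\eps>\max\{1,\bal\,\by/\theta\}$. For large $n$, take the piecewise-linear shape with interior vertices $(1/n,\eps)$ and $(1-1/n,\eps+1/n)$. As $n\to\infty$, both $2m$ and $\Lambda$ tend to $2-2\eps$, whereas $J(1/2)\to2-\frac32\eps$. So (R4) fails for large $n$.

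3. We have $F_\eps'\ge1-\eps/2>0$ on $(0,1)$, and $\int_0^tF_\eps=\frac12t^2+\frac\eps2t^2(1-t)^2$. Hence $m=\frac12$, $\Lambda=1$ and $J(t)=1+\eps t^3(1-t)$, which exceeds $1$ on $(0,1)$.
\end{proof}

\paragraph{Theorem~\ref{thm:fixed}}\hypertarget{pf:fixed}{}
\begin{proof}
The two rules agree at $\Delta_a=\DI$, where $h=\bal\bar w$. In case I we thus have $h\le\bal\bar w\le\theta$. This gives \eqref{eq:balance} and $\alpha\le\bal$. Throughout case I, $1-p$ is $\Delta_a$ times a fixed non-negative function, and for $x<y_a$ the deficit $D(x)$ is a fixed positive multiple of $\Delta_a$. Together with Lemma~\ref{lem:order} and the bounds $\bth\le p\le1$ for non-trivial anchors, this orders all price curves. Condition (R1) follows as in the proof of Theorem~\ref{thm:main}, and Lemma~\ref{lem:general} gives (R2) and (R3).

Finally, let $w$ be the standard width in case I. The ratio of the two depths is $(\by-mw)/(\by-m\bar w)$. It is at most $2$ because $m\bar w\le m\by/\kappa\le\by/2$.
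\end{proof}

\paragraph{Theorem~\ref{thm:amp}}\hypertarget{pf:amp}{}
\begin{proof}
For the fixed-width rule, combine Theorem~\ref{thm:fixed} with part~3 of Lemma~\ref{lem:general}.

For the standard rule, Lemmas \ref{lem:order} and~\ref{lem:general} show that only case I can restrict $a$ in \eqref{eq:lip}. Put $\lambda=\by/w$, which ranges over $(\Lambda,\infty)$ for $w\in(0,\bar w)$. By \eqref{eq:deriv}, condition \eqref{eq:lip} is equivalent to
\[
\lambda-J(t)\le a\big(\lambda-J(s)\big)\qquad\text{for all }\lambda>\Lambda\text{ and }-\bx/w\le s\le t\le\lambda .
\]
The function $J$ is constant on $(-\infty,0]$, and $J(t)=t$ on $[1,\infty)$. So the inequality is automatic for $s\ge1$, and it suffices to check $0\le s\le t\le1$. For these values it reads
\[
a\ge1+\frac{J(s)-J(t)}{\lambda-J(s)} .
\]
Only pairs with $J(t)<J(s)$ matter. Letting $\lambda\downarrow\Lambda$ gives the formula. In particular, $A=1$ if and only if $J$ is non-decreasing on $[0,1]$.

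Put $f(t)=F(t)/t$, and let $0<s<t\le1$. If $f$ is non-increasing, then
\[
J(t)-J(s)=2\int_s^tvf(v)\,dv-t^2f(t)+s^2f(s)\ge s^2\big(f(s)-f(t)\big)\ge0 .
\]
Conversely, $f=(2K-J)/t^2$ and $(K/t^2)'=-J/t^3$. If $J$ is non-decreasing, then
\[
f(s)-f(t)=2\int_s^t\frac{J(v)}{v^3}\,dv-\frac{J(s)}{s^2}+\frac{J(t)}{t^2}\ge\frac{J(t)-J(s)}{t^2}\ge0 .
\]
A $C^1$ shape has $f(0+)=0$ and $f(1)=1$, so it has $A>1$.
\end{proof}

\paragraph{Corollary~\ref{cor:paths}}\hypertarget{pf:paths}{}
\begin{proof}
1. Each operation preserves the inequality $b\ge b(x;b_a)$. A redemption does so because $\Phi_{x,x'}$ is non-decreasing and fees are non-negative. Minting $X$ coins adds at least $X$ to $b$, while $b(x-X;b_a)\le b(x;b_a)+X$.

2. The exact and the perturbed system have the same $x$ and $y$ throughout. Mints and resets of $x$ leave the difference of their reserves unchanged. A redemption applies the same $1$-Lipschitz map to both reserves and adds an error of at most $\eps$.
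\end{proof}

\subsection{Proofs regarding Implementation}

We use the uniform position lemma in the following form. It goes back to \cite{Har}; this is \cite[Proposition~1.1]{Kad} for plane curves, written in affine coordinates.

\begin{lemma}[Uniform position]\label{lem:up}
Let $P\in\mathbb C[T,V]$ be irreducible of total degree $n\ge2$, and let $\xi,\zeta$ be independent indeterminates. As a polynomial in $T$ over $\mathbb C(\xi,\zeta)$, $P(T,\xi-\zeta T)$ is irreducible of degree $n$, and its Galois group is the symmetric group $S_n$.
\end{lemma}

We also use two standard facts \cite{BCR}. Compositions of semialgebraic functions, and definitions by finitely many semialgebraic cases, are semialgebraic. A semialgebraic function on an open set satisfies a non-zero polynomial equation and is analytic outside a semialgebraic set of lower dimension.

\paragraph{Theorem~\ref{thm:degree}}\hypertarget{pf:degree}{}
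\begin{proof}
For the lower bound, let $F$ be a $C^k$ shape satisfying (R4), and suppose that a degree-$d$ algorithm evaluates the standard rule.

\textbf{Step 1: smoothness forces a curve of high degree.}
The output of the algorithm is semialgebraic in its input. Running it from a fixed non-trivial anchor and using \eqref{eq:D} shows that $K$ is semialgebraic on $[0,1]$. So on some interval $(1-\eta,1)$ with $0<\eta<1$, the function $g(t)=K(t)/t$ is analytic and satisfies a non-zero polynomial equation $P(t,g(t))=0$. Analytic functions on an interval form an integral domain, so we may take $P$ irreducible over $\mathbb C$. Let $n$ be its total degree.

Since $F$ is $C^k$ and equals $1$ on $[1,\infty)$,
\[
0<g(t)-1=\frac1t\int_t^1(1-F(s))\,ds=o\big((1-t)^{k+1}\big)\qquad(t\uparrow1).
\]
The polynomial $P(T,1)$ is non-zero, since otherwise irreducibility would make $P$ a constant multiple of $V-1$, contradicting $g>1$. Moreover,
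\[
P(t,1)=P(t,1)-P(t,g(t))=O\big(g(t)-1\big)=o\big((1-t)^{k+1}\big).
\]
Thus $P(T,1)$ vanishes at $1$ to order at least $k+2$, and $n\ge k+2$.

\textbf{Step 2: the algorithm intersects this curve with a generic line.}
Consider anchors in case I with $w<\min\{\bar w,\by/2\}$, and levels $x=\bx+z$ with $t=z/w\in(1-\eta,1)$. Write $D=D(x)$. By \eqref{eq:deriv} and (R4), the map $(z,w)\mapsto(z,D)$ has non-zero Jacobian. So the pairs $(z,D)$ fill an open set. From $D=\bal(z/t)(\by-zg(t))$ we get
\[
g(t)=\xi-\zeta t,\qquad\text{where }\ \xi=\frac{\by}{z},\quad\zeta=\frac{D}{\bal z^2}.
\]
Hence $t$ is a root of $Q(T)=P(T,\xi-\zeta T)$. The functions $\xi,\zeta$ are algebraically independent and generate the field $E_0=\mathbb C(z,D)$.

Run the algorithm on $x=\bx+z$, $b=\by-z-D$ and $x'=\bx+\by/2$. Since $x'>x_L$, it returns $(1-\bal w)\by/2$. From this we obtain $w$ and $t$ by arithmetic. There is an open ball of pairs $(z,D)$ on which the algorithm follows a single branch and all intermediate values are analytic. Inside the fraction field of the complex-valued real-analytic functions on this ball, we therefore have a tower
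\[
E_0\subseteq E_1\subseteq\dots\subseteq E_q\ni t,
\]
in which each step adjoins one element of degree at most $d$.

\textbf{Step 3: Galois groups.}
Let $\tilde E_i$ be the normal closure of $E_i$ over $E_0$ in a fixed algebraic closure. It is generated over $\tilde E_{i-1}$ by the $E_0$-conjugates of the element adjoined at step $i$. Each conjugate has degree at most $d$ over $\tilde E_{i-1}$. So $\mathrm{Gal}(\tilde E_i/\tilde E_{i-1})$ embeds in a product of copies of $S_d$. It follows that every composition factor of $G=\mathrm{Gal}(\tilde E_q/E_0)$ is a subquotient of $S_d$, and so has order dividing $d!$.

By Lemma~\ref{lem:up}, $Q$ is irreducible over $E_0$. It has a root in $\tilde E_q$, so it splits there, and $S_n$ is a quotient of $G$. If $n\ge5$, then $S_n$ has a composition factor of order $n!/2>(n-1)!$, so $d\ge n$. If $n\in\{3,4\}$, it has one of order $3$, so $d\ge3$. If $n=2$, then $d\ge2$. Together with $n\ge k+2$, this is the lower bound.

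\textbf{Step 4: the upper bound.}
Let $F$ be the distribution function of the mean of $k+1$ independent uniform variables on $[0,1]$:
\begin{equation}\label{eq:spline}
F(t)=\frac1{(k+1)!}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}\max\{(k+1)t-i,\,0\}^{k+1}.
\end{equation}
This is a $C^k$ shape. Its density is log-concave, being a convolution of log-concave densities, and hence unimodal. So $F$ is sigmoidal and satisfies (R4). Each of the $k+1$ pieces of $K$ in $[0,1]$ has degree exactly $k+2$, because $\sum_{i\le j}(-1)^i\binom{k+1}i=(-1)^j\binom kj\ne0$ for $0\le j\le k$.

Trivial states need only arithmetic. Given an anchor, the formulas of Section~\ref{sec:params} and \eqref{eq:D} evaluate its reserve curve with arithmetic and square roots. By (R2), it therefore suffices to produce, for a non-trivial state, a bounded list of candidates that contains its anchor, and to test each one. Let $D=y-b$, and let $t$ be as in \eqref{eq:D} for the true anchor.

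If $t\le0$, then $\Delta_a=D$. If $t\ge1$, then $h=D/y<\theta$. The anchor is then in case I, II h or III H, and in each of these $h$ determines the other parameters. If $0<t<1$, then in case III H we know $x_U$ and $w$, and \eqref{eq:D} is linear in $h$. In the other four cases, with $z=x-\bx$, equation \eqref{eq:D} becomes
\begin{align*}
\text{I:}&&K(t)&=\frac{\by}{z}\,t-\frac{D}{\bal z^2}\,t^2,&w&=z/t;\\
\text{II h:}&&K(t)&=\kappa-\frac{D}{\bal y^2}(\kappa-t)^2,&w&=y/(\kappa-t);\\
\text{II l:}&&K(t)&=t+\frac{\bal(\theta y-D)}{\theta^2},&w&=\theta/\bal;\\
\text{III L:}&&K(t)&=\frac{\theta y_a-D}{\theta x}\,t,&w&=x/t.
\end{align*}
On each piece of $K$, these are polynomial equations of degree at most $k+2$. None is an identity. For $k\ge1$ this follows from the degree of $K$. For $k=0$ it follows by comparing coefficients with $K(t)=(1+t^2)/2$.

Each root gives $w$, then $x_U=x-wt$ and $h$, and finally a candidate $\Delta_a$ through \eqref{eq:balance}. We discard candidates that require division by zero or lie outside $(0,\theta y_a)$. This is a degree-$(k+2)$ algorithm. For $k=2$, Descartes' method factors a real quartic into real quadratics using a real root of a cubic and square roots, so degree $3$ suffices.
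\end{proof}

\paragraph{Theorem~\ref{thm:interp}}\hypertarget{pf:interp}{}
\begin{proof}
Let $b_j(x)=\int_x^{y_a}p_j$ be the reserve curve at the knot $\delta_j$. The identity $\int_0^{y_a}(1-p)=\Delta_a$ is preserved by convex combinations. Hence the interpolated reserve curve is $(1-\tau)b_j+\tau b_{j+1}$.

1. Each $p_j$ and $b_j$ has the stated properties, and convex combinations preserve them.

2. By Theorem~\ref{thm:fixed}, $p_{j+1}\le p_j$. For $x<y_a$, also $b_{j+1}(x)\le b_j(x)$, with equality only at the value $\bth(y_a-x)$. Affine interpolation therefore gives ordered prices and (R1). Lemma~\ref{lem:general} gives (R2), (R3) and $A=1$.

3. In case I the fixed-width price is already affine in $\Delta_a$, so the rules agree there. They also agree at trivial states. At a non-trivial state, $b_N(x)=\bth y<b<y=b_0(x)$. So there is a unique $j$ with $b_{j+1}(x)<b\le b_j(x)$. If $j=0$, the state is in case I. Otherwise, the maps $\Phi_{x,x'}$ of both rules are non-decreasing and follow the curves $b_j$ and $b_{j+1}$. Both therefore send $b$ into $[b_{j+1}(x'),b_j(x')]$. This interval has length $\int_{x'}^{y_a}(p_j-p_{j+1})\le\delta_{j+1}-\delta_j$.

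4. By \eqref{eq:D}, each value $b_j(x)$ costs a bounded number of arithmetic operations and comparisons. Binary search finds the index $j$ from part~3. Then
\[
\tau=\frac{b_j(x)-b}{b_j(x)-b_{j+1}(x)},\qquad
\Phi_{x,x'}(b)=(1-\tau)\,b_j(x')+\tau\,b_{j+1}(x').\qedhere
\]
\end{proof}

\end{document}
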